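# How Many Moments of a Causal Effect Are Identified under Markov Equivalence?

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that identify causal effects from a partial ancestral graph (PAG) return either a formula for the whole interventional distribution or a failure. We ask how much of the distribution is still determined after a failure, when the observed data are Gaussian and the mechanisms are arbitrary conditional densities. The answer is a number $\kappa\in\{1,2,\dots,\infty\}$ computed from the graph and the query. Every interventional moment of order below $\kappa$ is identified by a regression formula, although linearity of the mechanisms is not assumed. At almost every Gaussian distribution, some moment of order $\kappa$ is not identified. We prove this first for a known causal diagram, where $\kappa$ is the least number of sinks of a union of hedge bases. We then show that for an equivalence class $\kappa$ either equals one or can be read from any one of its maximal ancestral graphs. Every value of $\kappa$ occurs, so arbitrarily many moments may be identified where the complete algorithms fail.

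## 1 INTRODUCTION

An investigator who asks about an intervention usually wants a few summaries of its outcome, such as a mean or a variance. Graphical identification theory is organized around a more demanding target, the entire distribution $P_{\mathbf x}(\mathbf y)$. For a known causal diagram, the c-component decomposition of Tian (2002) computes this distribution unless the diagram contains a *hedge* (Shpitser and Pearl, 2006).

When the diagram is learned from conditional independences, only its Markov equivalence class is available, in the form of a PAG. Perković et al. (2018) characterized covariate adjustment in this setting. Jaber et al. (2018) introduced the more powerful algorithm **IDP**, which was later made complete (Jaber et al., 2019, 2022) and extended to selection bias (Chen and Mooij, 2026). For queries that these algorithms reject, Bellot (2024) derives bounds.

The proof of Theorem 1 of Jaber et al. (2018) meets two obstacles. Either an edge leaving the treatment is invisible, or it is visible and its endpoints are also joined by a path of confounded variables. Both are reported as the same failure. Are they equally damaging?

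Figure 1 suggests that they are not. It adds the single edge $V_3\to Y$ to the example with which Jaber et al. (2018, Fig. 4) separate **IDP** from adjustment, and this edge makes $P_x(y)$ non-identifiable. Suppose, however, that the observed distribution is Gaussian, as is commonly assumed when a PAG is learned from partial correlations. We will see that all causal models in the class, however nonlinear, then agree on the mean, the variance and the third moment of $Y$ under $do(x)$. They disagree on the fourth.

$$
V_1\to X\leftrightarrow V_2\leftrightarrow V_3\leftrightarrow V_4\leftrightarrow Z,\qquad V_3\to X\to Z,\qquad V_2,\,V_3,\,V_4,\,Z\to Y
$$

*Figure 1: The edges of a maximal ancestral graph whose class identifies the first three moments of $P_x(y)$ and not the fourth.*

This paper determines the first non-identified order in general. Its contributions are the following.

1. For a known diagram, we give a graphical number $\kappa$ and prove that it is exactly this order. Single hedges do not determine $\kappa$, because several hedges can jointly disturb a moment of lower order.
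2. We solve the same problem for PAGs. The first obstacle gives $\kappa=1$. In its absence $\kappa\ge2$, and all maximal ancestral graphs in the class give the same value.

## 2 PRELIMINARIES

Throughout, $\mathbf X$ and $\mathbf Y$ are fixed disjoint subsets of the node set $\mathbf V$. Node $i$ carries a real variable $V_i$.

**Causal Models.** A *diagram* $\mathcal G$ has directed and bi-directed edges and no directed cycle. A *model* for $\mathcal G$ consists of latent errors $(U_i)_{i\in\mathbf V}$ and measurable conditional Lebesgue densities $p_i(v_i\mid pa_i,u_i)$. We require $U_A$ and $U_B$ to be independent whenever $A,B$ are disjoint and no bi-directed edge joins them. Nothing else is assumed. In particular, a model for $\mathcal G$ is a model for every diagram containing $\mathcal G$. Put
$$Q[C]=E_U\prod_{i\in C}p_i(v_i\mid pa_i,U_i).$$
The observed density is $Q[\mathbf V]$. The density under $do(\mathbf x)$ is $Q[\mathbf V\setminus\mathbf X]$, with expectation $E_{\mathbf x}$. Write $\mathcal G_T$ for the subgraph induced by $T$. Independence and Tonelli's theorem give Tian's two rules:

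- **(Q1)** $Q[A\cup B]=Q[A]\,Q[B]$ if $A,B$ are disjoint and no bi-directed edge joins them.
- **(Q2)** $\int Q[T]\,dv_{T\setminus A}=Q[A]$ if $A\subseteq T$ contains its ancestors in $\mathcal G_T$.

A *linear model* has $V_i=\alpha_i+\sum_{j\in Pa(i)}\beta_{ij}V_j+\varepsilon_i$ with $\varepsilon\sim N(0,\Omega)$. Here $\Omega$ is positive definite, and its off-diagonal support lies on the bi-directed edges. It is a model in the above sense: for small $\sigma>0$, write $\varepsilon=U+e$ with independent $U\sim N(0,\Omega-\sigma^2I)$ and $e\sim N(0,\sigma^2I)$. We mark its quantities with a star. Let $\Lambda_{lj}$ be the sum, over directed paths from $j$ to $l$ that avoid $\mathbf X$, of the products of the coefficients $\beta$, with $\Lambda_{jj}=1$.

**Graphical Notions.** $Pa$, $Sp$ and $An$ denote parents, spouses and ancestors. A set is *connected* if its own bi-directed edges connect it, and a *c-component* is a maximal connected set. A *bow* $a\Rightarrow b$ is a pair of edges $a\to b$, $a\leftrightarrow b$. Let $A(W)$ be the set of ancestors of $W$ in $\mathcal G_{\mathbf V\setminus\mathbf X}$, including $W$, and let $D=A(\mathbf Y)$.

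A *hedge* is a pair $(F,S)$ of connected sets such that $S\subseteq F\cap D$, $F$ meets $\mathbf X$, and every node of $F$ has a directed path to $S$ in $\mathcal G_F$. We call $S$ its *base*. This is the notion of Shpitser and Pearl (2006), stated for node sets.

**Ancestral Graphs.** A path is *inducing* if each interior node is a collider and an ancestor of an endpoint. A *maximal ancestral graph* (MAG) is a diagram in which no node is an ancestor of its spouse and inducing paths join only adjacent nodes. The graph $\mathcal M(\mathcal G)$ joins two nodes when $\mathcal G$ has an inducing path between them. The edge is $a\to b$ if $a\in An(b)$, and is bi-directed if neither node is an ancestor of the other. This graph is a MAG with the same ancestor relations and separations as $\mathcal G$ (Richardson and Spirtes, 2002).

A PAG $\mathcal P$ represents a Markov equivalence class of MAGs. We write $[\mathcal P]$ for the set of diagrams $\mathcal G$ with $\mathcal M(\mathcal G)$ in that class. It includes the MAGs themselves.

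An edge $a\to b$ of a MAG is *visible* if some node $c\ne b$ not adjacent to $b$ has a path into $a$, possibly a single edge, whose interior nodes are all colliders and parents of $b$. A MAG is *amenable* if all its directed edges from $\mathbf X$ to $D$ are visible. We call $\mathcal P$ amenable if all its MAGs are. Equivalently, every proper possibly directed path from $\mathbf X$ to $\mathbf Y$ in $\mathcal P$ starts with a visible edge (Perković et al., 2018, Lemma 8 and its proof).

We use three further published facts.

- **(F1)** If $a\to b$ is invisible in a MAG $\mathcal M$, some diagram with MAG $\mathcal M$ contains $a\leftrightarrow b$ (Zhang, 2008, Lemma 10).
- **(F2)** Any two equivalent MAGs are joined by a sequence of equivalent MAGs in which each step turns an invisible edge $a\to b$ into $a\leftrightarrow b$, or undoes such a change (Zhang and Spirtes, 2005, Theorem 3; invisibility follows from conditions (t2) and (t3) of their Lemma 1).
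- **(F3)** The nondegenerate Gaussian laws Markov to a MAG are in bijection with the parameters $(\alpha,\beta,\Omega)$ of its linear models. The coefficients are those of the regression of each variable on its parents (Richardson and Spirtes, 2002, §8).

All Gaussian laws of $\mathbf V$ below are nondegenerate. "Almost every" such law refers to Lebesgue measure on the parameters in (F3). The choice of MAG is immaterial, since the changes of parameters are smooth.

## 3 MOMENTS GIVEN A DIAGRAM

We begin with a known diagram $\mathcal G$. A *moment of order $d$* is $E_{\mathbf x}[f]$ for a monomial $f$ of total degree $d$ in $\mathbf Y$.

**Definition 1 (Hedgerow).** A *hedgerow* is a nonempty union $W$ of bases. Its *width* is the number of sinks of $\mathcal G_{A(W)}$, that is, the least size of a set $H$ with $H\subseteq W\subseteq A(H)$. Let $\kappa(\mathcal G)$ be the least width of a hedgerow, or $\infty$ if there is no hedge.

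Adding edges cannot increase $\kappa$. To see why unions matter, take $\mathbf X=\{X_1,X_2\}$, $\mathbf Y=\{Y_1,Y_2\}$ and the chains
$$X_1\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_m\leftrightarrow Y_1,\qquad X_2\leftrightarrow B_1\leftrightarrow\dots\leftrightarrow B_m\leftrightarrow Y_2 .$$
Add $X_1\to Y_1$, $X_2\to Y_2$, and all edges $A_i\to Y_2$ and $B_i\to Y_1$. There are two bases, each of width $m+1$. Their union has width 2.

**Lemma 1.** *$\kappa(\mathcal G)\le k$ if and only if there is a nonempty $H\subseteq D$ with $|H|\le k$ such that every c-component of $\mathcal G_{A(H)}$ that meets $H$ is a base.*

*Proof.* The union $W$ of these components satisfies $H\subseteq W\subseteq A(H)$, which proves sufficiency. Conversely, let $H\subseteq W\subseteq A(H)$ for a hedgerow $W$. Each $h\in H$ lies in the base $S_0\subseteq W$ of some hedge $(F,S_0)$. The c-component $S$ of $h$ in $\mathcal G_{A(H)}$ contains $S_0$, so $(F\cup S,S)$ is a hedge. ∎

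The next lemma is Tian's algorithm, with attention to null sets.

**Lemma 2.** *Let a model and a linear model for $\mathcal G$ have the same observed law. If $H\subseteq D$ and a c-component $S$ of $\mathcal G_{A(H)}$ is not a base, then $Q[S]=Q^*[S]$ almost everywhere.*

*Proof.* Start from $T=\mathbf V$. Alternately replace $T$ by the ancestors of $S$ in $\mathcal G_T$ and by the c-component $C$ of $\mathcal G_T$ containing $S$.

The first step preserves the property "$Q[T]=Q^*[T]$ a.e." by (Q2). For the second, let $T_j$ be the initial segments of a topological order of $T$. By (Q2), $Q[T_j]=Q^*[T_j]\in(0,\infty)$ a.e. By (Q1), $Q[C]$ is the product of the ratios $Q[T_j]/Q[T_{j-1}]$ over the positions $j$ occupied by $C$. So this step preserves the property too.

The process stops at a connected set $F\supseteq S$ in which every node has a directed path to $S$. Since $S$ is not a base, $F$ avoids $\mathbf X$. Hence $F\subseteq A(H)$, and connectedness gives $F=S$. ∎

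**Theorem 1.** *Let a model and a linear model for $\mathcal G$ have the same observed law. For almost every $\mathbf x$, they agree on $E_{\mathbf x}[f]$ for every polynomial $f$ in $V_D$ of degree less than $\kappa(\mathcal G)$.*

*Proof.* We may assume $\kappa(\mathcal G)\ge2$. Let $A\subseteq D$ be nonempty and ancestral in $\mathcal G_{\mathbf V\setminus\mathbf X}$, with fewer than $\kappa(\mathcal G)$ sinks. By Lemma 1, the c-component $S$ of some sink $h$ of $\mathcal G_A$ is not a base. By Lemma 2 and (Q2), the two models share $Q[S]$ and $Q[S\setminus h]$ a.e. Then (Q1) gives
$$Q[A]=\gamma\,Q[A\setminus h]\quad\text{a.e.},\qquad \gamma=\frac{Q^*[S]}{Q^*[S\setminus h]}=\frac{Q^*[A]}{Q^*[A\setminus h]}. \tag{1}$$
Here $Q[A]$ is the density of $V_A$ under $do(\mathbf x)$. There are finitely many sets $A$, so the following holds for almost every $\mathbf x$ and all of them. In both models, $V_h$ given $V_{A\setminus h}$ has the same Gaussian conditional law $\gamma$, with affine mean and constant variance.

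Apply this to $A=A(z)$ for $z\in D$ in topological order. Each $V_z$ is an affine function of earlier variables plus a Gaussian variable, so all its moments are finite.

Now let $f$ be a nonconstant monomial of degree $d<\kappa(\mathcal G)$, and let $A$ be the set of ancestors of its variables in $\mathcal G_{\mathbf V\setminus\mathbf X}$. We use induction on $|A|$. The set $A$ has at most $d$ sinks, so (1) applies. Integrating $V_h$ against $\gamma$ turns $f$ into a polynomial of degree at most $d$ in $V_{A\setminus h}$, the same in both models. As $A\setminus h$ is ancestral, the induction hypothesis applies to each of its nonconstant monomials. ∎

For the converse we must change a moment while keeping the observed law exactly Gaussian. Fix a linear model. A *score at $i$* is a bounded function $g(v_i,pa_i,u_i)$ with $\int g\,p_i^*\,dv_i=0$ for all $pa_i,u_i$. Multiplying a score by a bounded function of $pa_i$ gives another score.

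**Lemma 3.** *Let $S\subseteq F$, and let every node of $F$ have a directed path to $S$ in $\mathcal G_F$. Then any product of scores $\prod_{i\in S}g_i$ equals a finite sum of products of scores $\prod_{i\in F}g_i'$.*

*Proof.* It suffices to add one node $i$ that has a child $c$ in the current set. Partition $\mathbb R$ into $R_+=\bigcup_n[2n,2n+1)$ and its complement $R_-$. Let $\pi_\pm(pa_i,u_i)$ be their probabilities under $p_i^*$. These are positive, continuous and periodic functions of the conditional mean, so they are bounded away from zero. Thus
$$a_\pm=\mathbf 1_{R_\pm}(v_i)-\frac{\pi_\pm}{\pi_\mp}\mathbf 1_{R_\mp}(v_i)$$
are scores at $i$, and $1=a_+\mathbf 1_{R_+}(v_i)+a_-\mathbf 1_{R_-}(v_i)$. Multiply the product by this identity and absorb each indicator into the score at $c$. ∎

The following lemma lets several hedges act at once, even when they overlap. It uses random signs on bi-directed trees, as in the parity models of Shpitser and Pearl (2006). Evans (2018) studies related first-order perturbations of discrete models.

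**Lemma 4.** *Let $(F_j,S_j)$, $j=1,\dots,r$, be hedges with disjoint bases, and let $w_j=\prod_{i\in S_j}g_i$ be products of scores. For every small enough $t\in\mathbb R^r$, some model for $\mathcal G$ has the observed law of the linear model and satisfies*
$$E_{\mathbf x}[f]=E^*_{\mathbf x}\Big[f\prod_{j=1}^r(1+t_jw_j)\Big] \tag{2}$$
*for every $\mathbf x$ and every polynomial $f$.*

*Proof.* A *piece* $q$ consists of a connected set $C_q$ and scores $g_{q,i}$ for $i\in C_q$. Its *weight* is $\prod_i g_{q,i}$. Given finitely many pieces, choose a bi-directed spanning tree of each $C_q$. Put a fresh independent fair sign on each tree edge, and append it to the errors of both endpoints. Let $\xi_{q,i}$ be the product of the signs of piece $q$ at node $i$, and define
$$p_i=p_i^*\Big(1+\sum_{q:\,i\in C_q}\xi_{q,i}\,g_{q,i}\Big).$$
If the scores are uniformly small, this is a model for $\mathcal G$.

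For $J\subseteq C_q$, the product $\prod_{i\in J}\xi_{q,i}$ is the product of the signs on the tree edges leaving $J$. Its mean is 1 if $J$ is empty or all of $C_q$, and 0 otherwise. Averaging over the signs therefore gives
$$Q[T]=E_U\Big[\prod_{i\in T}p_i^*\ \sum_{\mathcal F}\ \prod_{q\in\mathcal F}\mathrm{weight}(q)\Big], \tag{3}$$
where $\mathcal F$ ranges over the families of pieces whose sets are pairwise disjoint and contained in $T$.

Call a nonempty $I\subseteq\{1,\dots,r\}$ *linked* if the intersection graph of the sets $F_j$, $j\in I$, is connected. Then $F_I=\bigcup_{j\in I}F_j$ is a connected set. We group our pieces into *blocks* of two kinds.

- For each $j$, a block with index set $\{j\}$ has one piece, on $S_j$, of weight $t_jw_j$.
- For each linked $I$, a block with index set $I$ has pieces on $F_I$ of total weight $c_I\prod_{j\in I}t_jw_j$. Lemma 3 supplies these pieces. The constant $c_I$ is chosen below and does not depend on $t$.

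Spread the scalar factor of each piece evenly over its scores. All scores then tend uniformly to zero with $t$.

Every $F_I$ meets $\mathbf X$. So for $T=\mathbf V\setminus\mathbf X$, only blocks of the first kind occur in (3), and we obtain (2).

Now take $T=\mathbf V$. A family uses at most one piece from each block. Blocks that share an index $j$ overlap in $S_j$, so a family also uses each index at most once. The sum in (3) is therefore $\sum_I b_I\prod_{j\in I}t_jw_j$, with $b_\emptyset=1$. Here $b_I$ sums the products of the block constants (1 or $c_J$) over the families of non-overlapping blocks whose index sets partition $I$.

If $I$ is linked, $b_I$ equals $c_I$ plus an expression in the $c_J$ with $J\subsetneq I$. Choose $c_I$ recursively so that $b_I=0$. If a nonempty $I$ is not linked, each block's index set lies in one component of $I$, and blocks from different components never overlap. Then $b_I$ is the product of the values of $b$ on the components, and again vanishes. Hence $Q[\mathbf V]=Q^*[\mathbf V]$. ∎

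**Theorem 2.** *Suppose $\kappa(\mathcal G)<\infty$. There are a monomial $f$ in $\mathbf Y$ of degree $\kappa(\mathcal G)$ and a nonzero polynomial $\Pi(\beta)$ with the following property. For every linear model with $\Pi(\beta)\neq0$, some model for $\mathcal G$ has the same observed law and has $E_{\mathbf x}[f]\ne E^*_{\mathbf x}[f]$ for almost every $\mathbf x$.*

*Proof.* Take $H$ as in Lemma 1 with $|H|=\kappa(\mathcal G)$. Let $S_1,\dots,S_r$ be the c-components of $\mathcal G_{A(H)}$ that meet $H$, and let $W$ be their union. These components are disjoint bases.

For $h\in H$, choose a node $\ell(h)\in\mathbf Y$ reached from $h$ by a directed path avoiding $\mathbf X$. For $i\in W\setminus H$, choose such a path from $i$ to some $h(i)\in H$, and let $\ell(i)$ be its penultimate node. Define
$$f=\prod_{h\in H}V_{\ell(h)},\qquad \Pi(\beta)=\operatorname{perm}\big(\Lambda_{\ell(i),j}\big)_{i,j\in W}.$$
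The entries of this permanent are polynomials with nonnegative coefficients, and its diagonal entries are nonzero. So $\Pi$ is a nonzero polynomial.

Let $s(z)=\sin(\lambda z)/\lambda$. Apply Lemma 4 with
$$g_i=s(e_i)\quad(i\in W\setminus H),\qquad g_h=s(e_h)\prod_{i:\,h(i)=h}s(V_{\ell(i)})\quad(h\in H).$$
These are scores because $e_i$ is a function of $(v_i,pa_i,u_i)$, $s$ is bounded and odd, and $\ell(i)\in Pa(h(i))$.

Fix $\mathbf x_0$. As $\lambda\to0$, dominated convergence shows that the coefficient of $t_1\cdots t_r$ in (2) tends to
$$E^*_{\mathbf x_0}\Big[\prod_{j\in W}e_j\prod_{i\in W}V_{\ell(i)}\Big].$$
Each $V_{\ell(i)}$ equals $\sum_{j\in W}\Lambda_{\ell(i),j}e_j$ plus a remainder, and the remainders are jointly independent of $e_W$. The second product has degree at most $|W|$ in $e_W$, and any monomial that omits some $e_j$ contributes zero. Only the monomial $\prod_{j\in W}e_j$ is left, so the limit is $\sigma^{2|W|}\Pi(\beta)\ne0$.

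For small $\lambda$, (2) is thus a nonconstant polynomial in $t$. Fix a small $t$ at which it differs from $E^*_{\mathbf x_0}[f]$. In the linear model, changing $\mathbf x$ shifts each variable by a linear function of $\mathbf x$. Hence $E_{\mathbf x}[f]-E^*_{\mathbf x}[f]$ is a finite sum of polynomials times complex exponentials of linear forms in $\mathbf x$. It is analytic and nonzero at $\mathbf x_0$, so it is nonzero almost everywhere. ∎

One may prefer to allow only models whose errors are built from independent shared latent variables. Theorem 1 covers these. The construction in Theorem 2 adds only independent signs, so it stays within this narrower class whenever the Gaussian errors $U$ lie in it, as they can be chosen to when $\Omega$ is strictly diagonally dominant.

## 4 HEDGEROWS IN AN EQUIVALENCE CLASS

Equivalent diagrams may have different ancestor relations and different hedges. We show that, under amenability, the least value of $\kappa$ in the class is nevertheless attained by every MAG.

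We first place a diagram and its MAG inside one diagram, a variant of the inducing path graph (Spirtes et al., 2000).

**Definition 2 (Closure).** The *closure* $\mathcal G^+$ has the directed edges of $\mathcal M(\mathcal G)$. It has $a\leftrightarrow b$ whenever $\mathcal G$ has an inducing path between $a$ and $b$ made of bi-directed edges.

**Lemma 5.** *Let $\mathcal M=\mathcal M(\mathcal G)$.*

1. *$\mathcal G^+$ contains $\mathcal G$ and $\mathcal M$, and each of its edges outside $\mathcal M$ is the bi-directed edge of a bow.*
2. *$\mathcal M(\mathcal G^+)=\mathcal M$, and the endpoints of any bi-directed inducing path of $\mathcal G^+$ are spouses in $\mathcal G^+$.*
3. *If $a\Rightarrow b$ in $\mathcal G^+$, then $Pa(a)\subseteq Pa(b)$ and $Sp(a)\subseteq Sp(b)\cup\{b\}$ in $\mathcal G^+$, and $a\to b$ is invisible in $\mathcal M$.*

*Proof.* If an inducing path between $a$ and $b$ starts with $a\to c$, acyclicity forces $c\in An(b)$. So an inducing path is into $a$ unless $a\in An(b)$. In particular, every bi-directed edge of $\mathcal M$ comes from a bi-directed inducing path. The rest of (1) is immediate.

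By the same observation, each edge of $\mathcal G^+$ is witnessed by an inducing path of $\mathcal G$ with arrowheads wherever the edge has them. Replace the edges of an inducing path of $\mathcal G^+$ by their witnesses. The result is a walk in $\mathcal G$ whose interior nodes are colliders and ancestors of an endpoint. Removing loops gives an inducing path, which is bi-directed if the original was. This proves (2).

For (3), apply (2) to the inducing paths $c\to a\leftrightarrow b$ and $c\leftrightarrow a\leftrightarrow b$. Finally, a path witnessing the visibility of $a\to b$, followed by $a\leftrightarrow b$, would be an inducing path of $\mathcal G^+$ between nodes that are not adjacent in $\mathcal M$. ∎

Both of the comparisons we need rest on one way of modifying a hedge.

**Definition 3 (Absorption).** A node $b$ *absorbs* a set $K\subseteq Pa(b)$ if $Pa(K)\subseteq Pa(b)$, if $Sp(K)\subseteq K\cup\{b\}\cup Sp(b)$, and if $b\in D$ implies $K\cap\mathbf X=\emptyset$. We write $C^\flat$ for the image of a set $C$ under the map that sends $K$ to $b$ and fixes all other nodes.

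**Lemma 6.** *Let $b$ absorb $K$, and let $(F,S)$ be a hedge.*

*(a) If $b\in F$, then $((F\setminus K)\cup S,\ S)$ is a hedge.*

*(b) If $b\in D$ and $S$ meets $K$, then $(F^\flat,S^\flat)$ is a hedge.*

*Proof.* By the condition on spouses, images of connected sets are connected. By the condition on parents, a directed path that enters $K$ can be diverted to $b$ just before it does so.

(a) Take a directed path $\rho$ from $b$ to $S$ inside $F$. It avoids $K$ by acyclicity. So the connected set $F^\flat=F\setminus K$ meets $S$, and their union is connected. Paths to $S$ that enter $K$ can be diverted to $b$ and continued along $\rho$. If $b\in D$, no node of $\mathbf X$ has been removed. If $b\notin D$, then $\rho$ itself meets $\mathbf X$.

(b) We have $b\in S^\flat\subseteq D$ and $F\cap\mathbf X\subseteq F^\flat$. A path from $F\setminus K$ to $S$ either avoids $K$ or can be diverted to $b$. ∎

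**Proposition 1.** *If $\mathcal M=\mathcal M(\mathcal G)$ is amenable, then $\kappa(\mathcal G)\ge\kappa(\mathcal G^+)=\kappa(\mathcal M)$.*

*Proof.* By monotonicity it suffices to show $\kappa(\mathcal M)\le\kappa(\mathcal G^+)$. These two diagrams have the same directed edges. By Lemma 5(3) and amenability, $b$ absorbs $\{a\}$ in $\mathcal G^+$ for every bow $a\Rightarrow b$.

Let $(F,S)$ be a hedge of $\mathcal G^+$, and let $a\Rightarrow b$ be a bow inside $F$. If $a\notin S$, delete $a$ using Lemma 6(a). If $a,b\in S$, delete $a$ using Lemma 6(b). Neither step changes $A(S)$. Repeat until every bow inside $F$ runs from $S$ to $F\setminus S$. Then $S$ is connected in $\mathcal M$.

Consider a remaining bow $a\Rightarrow b$. The set $S$ contains a descendant of $b$, so it is not contained in $Pa(b)$. Follow a bi-directed path in $S$ from $a$ to the first node $c\notin Pa(b)$. Applying Lemma 5(3) at each step shows that $c\leftrightarrow b$ is in $\mathcal G^+$. This edge belongs to no bow, since $c\notin Pa(b)$ and $b\notin S$. Hence $a$ and $b$ are connected in $\mathcal M_F$.

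So the reduced pair is a hedge of $\mathcal M$. Reducing every hedge of a hedgerow $W$ in this way leaves $A(W)$, and thus the width, unchanged. ∎

**Proposition 2.** *Let $\mathcal M'$ be an equivalent MAG obtained from an amenable MAG $\mathcal M$ by turning an invisible edge $a\to b$ into $a\leftrightarrow b$. Then some diagram $\mathcal H$ contains both, and $\kappa(\mathcal H)=\kappa(\mathcal M)=\kappa(\mathcal M')$.*

*Proof.* Let $\mathcal H$ be the closure of a diagram given by (F1). It contains both MAGs, so Proposition 1 gives $\kappa(\mathcal M')\ge\kappa(\mathcal H)=\kappa(\mathcal M)$. For the reverse inequality we work in $\mathcal M$.

Let $K$ be the c-component of $a$ in $\mathcal M_{Pa(b)}$. We claim that $b$ absorbs $K$. Let $c\notin K\cup\{b\}$ have an edge into some $k\in K$. Since $a\to b$ is invisible, $c$ is adjacent to $b$.

- If $c\to k$, then $c\in An(b)$, so $c\to b$.
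- If $c\leftrightarrow k$, then $b\to c$ would make $k$ an ancestor of its spouse, and $c\to b$ would put $c$ in $K$. So $c\leftrightarrow b$.

A path witnessing the visibility of $k\to b$, for $k\in K$, would have its interior in $K$. Its first node would then be adjacent to $b$, which is impossible. So all these edges are invisible, and amenability gives the last condition of Definition 3.

Take a hedgerow $W$ with $H\subseteq W\subseteq A(H)$ and $|H|=\kappa(\mathcal M)$. We first arrange that
$$H\subseteq D\ \text{ and }\ W\subseteq A(H)\quad\text{hold in }\mathcal M'\text{ as well.} \tag{4}$$
A directed path that uses $a\to b$ and does not start at $a$ can skip $a$, because $Pa(a)\subseteq Pa(b)$. So only the node $a$ can violate (4). If it does, then either $a\in H$ and $b\in D$, or $a\in W\setminus H$ and $b\in A(H)\subseteq D$.

In both cases apply Lemma 6(b) to each hedge whose base meets $K$. This gives the hedgerow $W^\flat\supseteq H^\flat$. We have $A(H)\subseteq A(H^\flat)$, and $b\in A(H^\flat)$ in either case. Thus $W^\flat\subseteq A(H^\flat)$. Since $a\notin W^\flat$, the pair $W^\flat,H^\flat$ satisfies (4), and $|H^\flat|\le|H|$.

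Next apply Lemma 6(a) to each hedge with $b\in F$, which changes no base. Now any hedge containing both $a$ and $b$ has $a$ in its base. Its directed paths, stopped on reaching the base, do not use $a\to b$. Together with (4), this makes all our hedges into hedges of $\mathcal M'$, and $\kappa(\mathcal M')\le\kappa(\mathcal M)$. ∎

## 5 MOMENTS GIVEN A PAG

We can now answer the question posed in the introduction.

**Definition 4.** A moment is *identified at the law $P$ given $\mathcal P$* if any two models for diagrams in $[\mathcal P]$ with observed law $P$ give it the same finite value for almost every $\mathbf x$. Put $\kappa(\mathcal P)=\min_{\mathcal G\in[\mathcal P]}\kappa(\mathcal G)$.

Given a Gaussian law and a MAG, regress each variable on its parents. For $y\in\mathbf Y$ and $j\in\mathbf X$, let $\tau_{yj}=\sum_{z\notin\mathbf X}\Lambda_{yz}\beta_{zj}$ be the resulting total path coefficient.

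**Theorem 3.** *Let $\mathcal P$ be a PAG.*

1. *If $\mathcal P$ is not amenable, then $\kappa(\mathcal P)=1$. Otherwise $\kappa(\mathcal P)=\kappa(\mathcal M)\ge2$ for every MAG $\mathcal M$ in the class.*
2. *At every Gaussian law Markov to $\mathcal P$, every moment of order less than $\kappa(\mathcal P)$ is identified. It equals the corresponding moment of*
$$N\big(E\mathbf Y+\tau(\mathbf x-E\mathbf X),\ \operatorname{Cov}(\mathbf Y-\tau\mathbf X)\big), \tag{5}$$
*where $\tau$ may be computed from any MAG in the class.*
3. *If $\kappa(\mathcal P)<\infty$, there is a moment of order $\kappa(\mathcal P)$ that fails to be identified at almost every Gaussian law Markov to $\mathcal P$.*

*Proof.* (1) Suppose some MAG $\mathcal M$ has an invisible edge $a\to b$ with $a\in\mathbf X$ and $b\in D$. The closure of a diagram given by (F1) lies in $[\mathcal P]$ and contains the hedge $(\{a,b\},\{b\})$. Its base has width 1.

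Suppose instead that $\mathcal P$ is amenable. By (F2) and Proposition 2, all its MAGs have the same $\kappa$. By Proposition 1, no diagram in $[\mathcal P]$ has a smaller one. If a hedgerow of a MAG had a single sink $h$, take one of its hedges $(F,S)$ with $h\in S$. Then $F\subseteq An(h)$, and $F$ is connected and has at least two nodes. So $h$ has a spouse among its ancestors, a contradiction.

(2) There is nothing to prove unless $\mathcal P$ is amenable. Consider a model for $\mathcal G\in[\mathcal P]$ with the given law. By (F3), $\mathcal M=\mathcal M(\mathcal G)$ has a linear model with that law. Both are models for $\mathcal G^+$, and $\kappa(\mathcal G^+)=\kappa(\mathcal P)$. By Theorem 1 they agree on all moments of order below $\kappa(\mathcal P)$.

The linear models of two consecutive MAGs in (F2) agree on these moments too, by Theorem 1 applied to the diagram $\mathcal H$ of Proposition 2. So the values do not depend on $\mathcal M$. Finally, in a linear model $\mathbf Y-\tau\mathbf X$ is an affine function of the errors outside $\mathbf X$, and the intervention leaves it unchanged. This gives (5).

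(3) In both cases of (1), the minimum is attained by a diagram that contains a MAG $\mathcal M$ of the class and has the same directed edges. Apply Theorem 2 in that diagram to the linear model of $\mathcal M$. The exceptional laws lie in the zero set of $\Pi$. ∎

A Gaussian law is determined by its moments, so $\kappa(\mathcal P)=\infty$ means that all of $P_{\mathbf x}(\mathbf y)$ is identified. Part (1) also has a purely graphical consequence. No diagram in $[\mathcal P]$ has a hedge if and only if $\mathcal P$ is amenable and one arbitrarily chosen MAG, read as a diagram, has none.

### 5.1 ILLUSTRATIVE EXAMPLE

We return to Figure 1. In an ancestral graph, an inducing path with interior nodes must be bi-directed. Otherwise one endpoint is an ancestor of the other, which then has a spouse among its ancestors. For the same reason, the neighbor of each endpoint must be a proper ancestor of the opposite endpoint. In Figure 1, only $X$ and $Z$ have proper ancestors on the bi-directed chain, and they are adjacent. So the graph is a MAG.

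Unshielded triples fix the arrowheads at $X$ and the edge $X\to Z$ throughout the class. The node $V_1$ makes that edge visible, so the class is amenable.

Any hedge contains $X$ and its only child $Z$, hence the whole chain between them. None of $V_2,V_3,V_4,Z$ can be left out of the base. Three of them have no child in the chain, and $V_3$ is needed to connect the base. All four are sinks once $X$ is removed, so $\kappa=4$.

Let $\tau=\beta_{YZ}\beta_{ZX}$. Every model in the class with the given Gaussian law has
$$E_x[Y]=EY+\tau(x-EX),\qquad \operatorname{Var}_x(Y)=\operatorname{Var}(Y-\tau X),$$
and zero third central moment. For $f=Y^4$, the polynomial in Theorem 2 is
$$\Pi=24\,\beta_{YV_2}\beta_{YV_3}\beta_{YV_4}\beta_{YZ}.$$
It vanishes only when $Y$ is independent of one parent given the others. So the fourth moment is not identified at any faithful Gaussian law.

### 5.2 COMPARISON TO STATE OF THE ART

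The algorithms of Jaber et al. (2019, 2022) and Chen and Mooij (2026) are complete for identifying the whole distribution at all observed laws. They must therefore fail whenever $\kappa(\mathcal P)<\infty$, and no adjustment set exists then either. Path-coefficient methods, such as those of Brito and Pearl (2002) and Guo and Perković (2022), assume that the mechanisms are linear.

Theorem 3 instead places its distributional assumption on the observed law, where it can be tested. Parts (2) and (3) show that, generically, the further assumption of linear mechanisms first matters at order $\kappa$. The next result shows that this order can be arbitrarily high.

**Proposition 3.** *Every integer $\kappa\ge2$ occurs for a single treatment and a single outcome. For an amenable class given by one of its MAGs, deciding whether $\kappa\le k$ takes time $|\mathbf V|^{k+O(1)}$. The problem is NP-complete when $k$ is part of the input.*

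*Proof.* A c-component $S$ in Lemma 1 is a base exactly when the process in Lemma 2 stops at a set meeting $\mathbf X$, because any hedge with base $S$ survives each step. Thus a candidate $H$ can be checked in polynomial time. This gives the time bound and membership in NP.

For hardness, take a set-cover instance with elements $A_1,\dots,A_m$ and sets $C_1,\dots,C_n$ that cover them. Form the graph
$$I\to X\to Z\to Y,\qquad X\leftrightarrow A_1\leftrightarrow\dots\leftrightarrow A_m\leftrightarrow Z,\qquad Z\leftrightarrow C_j\to Y,$$
with $A_i\to C_j$ whenever $A_i\in C_j$. This graph is ancestral. By the observation in Section 5.1, an inducing path with interior nodes would have both endpoints among $Z,C_1,\dots,C_n$. Its only interior node would be $Z$, which is an ancestor of no $C_j$. So the graph is a MAG, and its class is amenable as before.

Every hedge contains $X$, $Z$ and all the $A_i$. Its base contains $Z$ and, for each $i$, either $A_i$ or a child of $A_i$. The sinks of a hedgerow therefore consist of $Z$, some sets $C_j$, and all elements that those sets leave uncovered. Conversely, $Z$ together with any cover is a base. Hence $\kappa$ is one plus the minimum size of a cover. Singleton sets give $\kappa=m+1$. ∎

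For the mean, the conclusion degrades gradually when the data are not Gaussian. The invariance used below is of the kind studied by Zhang (2008).

**Proposition 4.** *Consider a model for $\mathcal G$ with positive observed density, where $\mathcal M=\mathcal M(\mathcal G)$ is amenable. Take $Pa$, $D$ and $\Lambda$ in $\mathcal M$. Suppose that for each $z\in D$ the observed regression $E[V_z\mid V_{Pa(z)}]$ is uniformly within $\delta_z$ of $\alpha_z+\sum_j\beta_{zj}V_j$. Then, for almost every $\mathbf x$ at which $V_D$ is integrable under $do(\mathbf x)$ and each $y\in\mathbf Y$, the mean $E_{\mathbf x}[V_y]$ is within $\sum_{z\in D}|\Lambda_{yz}|\delta_z$ of the value given by these linear equations.*

*Proof.* Let $S$ be the c-component of $z$ in $\mathcal G^+_{An(z)}$. By Lemma 5(2), each other node of $S$ has a bow into $z$. By Lemma 5(3) and amenability, $S$ avoids $\mathbf X$ and $Pa(S)\subseteq Pa(z)$. So $S$ is also the c-component of $z$ in $\mathcal G^+_{A(z)}$.

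By (Q1) and (Q2), $Q[S]/Q[S\setminus z]$ is the density of $V_z$ given $V_{Pa(z)}$ both before and after the intervention. The interventional means therefore satisfy the linear equations with errors at most $\delta_z$. Solving this triangular system gives the bound. ∎

## 6 CONCLUSION

For Gaussian data, a failure of identification has an exact order, namely the least width of a hedgerow. An invisible first edge generically destroys the mean. Every other failure under Markov equivalence preserves the mean and may preserve arbitrarily many further moments. Since the model class is closed under smooth increasing changes of each coordinate, the same results hold for moments of normal scores under a Gaussian copula.

We assumed acyclic models with conditional densities and no selection bias. We did not classify which individual moments of order at least $\kappa$ remain identified.
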